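# Identifying a typical probability distribution by one weighted-mean region

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that in dimension $d\ge2$ a single weighted-mean region identifies a typical probability distribution, in the sense of Baire category, among all distributions with finite first moment. The weight-generating function is assumed to have an absolutely continuous derivative and to satisfy a strict convexity condition. If its second derivative is symmetric about $1/2$, identification holds only up to a point reflection. For instance, the expected convex hull of three independent copies identifies a typical distribution. Examples limit further improvement: smooth distributions that are not identified by finitely many given regions are dense, and the result fails for weight-generating functions that are affine near $1/2$.

*Keywords:* Central regions, Expected convex hull, Identifiability, Baire category, Dirichlet process

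## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$ with finite first moment. Let $r$ be a *weight-generating function*, that is, an increasing convex function on $[0,1]$ that is Lipschitz and has $r(0)=0$, $r(1)=1$. The *weighted-mean (WM) region* $D(X)$ is the convex compact with support function

$$h_X(p)=\int_0^1Q_{p'X}(u)\,dr(u),$$

where $Q$ denotes the quantile function. Dyckerhoff and Mosler (2012) introduced these regions for general distributions, proved their continuity in the distribution, and based stochastic orderings on nested families of them. Their main examples are the zonoid regions and the continuous ECH\* regions, $r(u)=u^{1/\alpha}$. For $\alpha=1/n$ the latter is the expected convex hull of $n$ independent copies of $X$.

The uniqueness theorems known to us use infinitely many regions. A distribution is determined by all its zonoid regions (Koshevoy and Mosler, 1997) and by all its expected convex hulls (Vitale, 1987). Molchanov and Turin (2021, Section 5.4) extend this to further sequences of convex bodies, and remark that a single body does not characterize the distribution. Indeed, one region amounts to a function of only $d-1$ variables.

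In the sequel we show that for $d\ge2$ one region is nevertheless enough for most distributions. The weight-generating function has to be *regular* (Definition 1), which includes every continuous ECH\* region with $\alpha<1$. We prove that the widths of the region then determine, up to translation and reflection, every atomless distribution carried by a set in sufficiently general position (Proposition 6). No restriction beyond a finite first moment is put on the competing distribution. The same conclusion holds for a residual set of distributions and, if $d\ge3$, for almost every realization of a Dirichlet process whose base measure has a positive density and a finite first moment. Where reflections can be excluded, the continuity theorem of Dyckerhoff and Mosler has a converse that uses one region only.

The last section shows that "residual" cannot be replaced by "open and dense", and that the strict convexity condition cannot be dropped. All identified distributions found here are singular, although for bounded $r''$ the class includes all atomless distributions on some compact set of Hausdorff dimension $d-5/3$. We do not decide whether a distribution with a density can be identified. Nor do we treat functions $r$ that are neither regular nor affine near $1/2$.

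## 2. Widths and pairs of points

All random vectors have finite first moments. Let $\mathcal P$ be the complete metric space of their distributions on $\mathbb R^d$ with the 1-Wasserstein metric. If $X$ has distribution $F$, we use $X$ and $F$ interchangeably as indices and write $F_p$ for the distribution function of $p'X$. We need three facts from Dyckerhoff and Mosler (2012, Propositions 1, 2 and 7):

- (D1) $h_X$ is finite and convex.
- (D2) $D(\Pi X+c)=\Pi D(X)+c$ for every matrix $\Pi$ and vector $c$.
- (D3) If $(X_n)$ is uniformly integrable and converges in distribution to $X$, then $D(X_n)\to D(X)$ in the Hausdorff metric.

**Definition 1.** *The function $r$ is* regular *if $r'$ is absolutely continuous and*
$$\rho(u):=r''(u)+r''(1-u)>0\quad\text{for almost all }u.$$
*A regular $r$ is* symmetric *if $r''(u)=r''(1-u)$ almost everywhere.*

The function $u^{1/\alpha}$ is regular for $0<\alpha<1$, and symmetric only for $\alpha=1/2$. Until Section 5, $r$ is a fixed regular function.

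Write $Y\simeq X$ if $Y$ is distributed as $c+X$ or as $c-X$ for some $c\in\mathbb R^d$.

**Definition 2.** *$X$ is* identified *if $D(Y)=D(X)$ implies $Y\overset d=X$. It is* identified up to reflection *if $D(Y)=D(X)$ implies $Y\simeq X$.*

For a concave Lipschitz function $g$ on $[0,1]$ with $g(0)=g(1)=0$, put

$$H^g_X(p)=\int_{\mathbb R}g(F_p(t))\,dt=-\int_0^1Q_{p'X}(u)g'(u)\,du .$$

This is convex in $p$, by (D1) applied to $id-\varepsilon g$ with small $\varepsilon>0$. We have $h_X(p)=p'E[X]+H_X^{id-r}(p)$. Hence the *width function* $b_X(p)=h_X(p)+h_X(-p)$ satisfies

$$b_X=H_X^\varphi,\qquad\varphi(u)=1-r(u)-r(1-u).$$

The function $\varphi$ is continuously differentiable, strictly concave and symmetric about $1/2$.

Let $\Lambda_\tau(u)=\min\{u,\tau\}-u\tau$. For integrable $\eta\ge0$ set $g_\eta=\int_0^1\eta(\tau)\Lambda_\tau\,d\tau$, so that $g_\eta''=-\eta$. In particular $\varphi=g_\rho$.

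Now let $d=2$ and $X=(U,V)$. Denote by $m^g_X$ the distributional second derivative of the convex function $s\mapsto H_X^g(1,s)$. It is a finite measure on $\mathbb R$, and

$$m_X^{g_\eta}=\int_0^1\eta(\tau)\,m_X^{\Lambda_\tau}\,d\tau,\qquad m_X^{\Lambda_\tau}(\mathbb R)\le2E|V|.\tag{1}$$

For points $x=(u,v)$ and $\tilde x=(\tilde u,\tilde v)$ with $v\ne\tilde v$, let $\sigma(x,\tilde x)=-(u-\tilde u)/(v-\tilde v)$. This parametrizes the direction of their connecting line. Let $X_i=(U_i,V_i)$ be independent copies of $X$. The *direction measure* $\nu_X$ is the distribution of the direction of the line $X_1X_2$ on the event $X_1\ne X_2$.

**Proposition 1** (Directions)**.** *If $d=2$ and $b_X=b_Y$, then $\nu_X$ and $\nu_Y$ have the same null sets.*

**Proof:** Let $\gamma(u)=u(1-u)$, which is $g_\eta$ for $\eta\equiv2$. By (1) and regularity, $m_X^\varphi$ and $m_X^\gamma$ have the same null sets. Since $H_X^\gamma(p)=\frac12E|p'(X_1-X_2)|$,

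$$m_X^\gamma(N)=E\big[|V_1-V_2|\,;\ V_1\ne V_2,\ \sigma(X_1,X_2)\in N\big].$$

The same holds for $Y$, and $m_X^\varphi=m_Y^\varphi$. This settles all directions but the horizontal one, for which we interchange the coordinates. □

**Definition 3.** *A set $C\subset\mathbb R^d$ is* generic *if no nonzero polynomial of degree at most six, with rational coefficients, in the coordinates of finitely many points vanishes at distinct points of $C$. A distribution is* generic *if it is carried by a generic Borel set.*

We always take this carrier $\sigma$-compact. Nonzero rational linear forms are injective on a generic set, and its image under a rational $2\times d$ matrix of rank two is generic.

In the plane, different two-element subsets of a generic set $C$ have different directions. In particular no three points of $C$ are collinear. It also follows that a finite symmetric signed measure on pairs of distinct points of $C$ is determined by its image under $\sigma$.

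Let $F$ be generic on $\mathbb R^2$, and let $\xi_1,\xi_2,\dots$ be uniform on $(0,1)$, independent of each other and of the $X_i$. On the event $X_1\neq X_2$ write $\sigma=\sigma(X_1,X_2)$ and

$$A=F\{(u,v):u+\sigma v<U_1+\sigma V_1\}+F\{X_1\}\xi_1+F\{X_2\}\xi_2 .$$

Thus $A$ is the mass on one side of the line $X_1X_2$, plus random shares of the atoms on it.

**Proposition 2** (Pair formulas)**.** *Let $F$ be generic on $\mathbb R^2$, $\eta\ge0$ integrable and $g=g_\eta$. For every Borel set $N$ and every $t$,*

$$m_X^g(N)=\tfrac12E\big[|V_1-V_2|\,\eta(A)\,;\ X_1\ne X_2,\ \sigma\in N\big],\tag{2}$$

$$g(P(V\le t))+g(P(V>t))=E\big[\eta(A)\,;\ V_1\le t<V_2\big].\tag{3}$$

**Proof:** Each side of (2) and (3) is the integral of $\eta$ against a finite measure on $[0,1]$. Such measures are determined by their moments. It therefore suffices to take $\eta_n(u)=n(n-1)u^{n-2}$, $n\ge2$. Then $g(u)=u-u^n$ and

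$$H_X^g(1,s)=E\max_{i\le n}(U_i+sV_i)-E[U+sV].$$

We count the kinks of $s\mapsto\max_i(U_i+sV_i)$ in the way that Rényi and Sulanke (1963) count edges of random polygons. At each kink exactly two distinct points $x,\tilde x$ attain the maximum, possibly with repetitions. Assign the kink to the two indices with the largest $\xi_i$ among the copies of $x$ and of $\tilde x$, respectively. Given $X_1\ne X_2$ and $\xi_1,\xi_2$, the pair $\{1,2\}$ is assigned a kink with probability $A^{n-2}$. Hence, for every symmetric $\kappa$ with $\kappa(X_1,X_2)$ integrable,

$$E\sum_{\text{kinks}}\kappa(x,\tilde x)=\tfrac12E\big[\kappa(X_1,X_2)\,\eta_n(A)\,;\ X_1\ne X_2\big].\tag{4}$$

The slope jumps by $|v-\tilde v|$ at a kink. So $\kappa=|v-\tilde v|\,1\{\sigma\in N\}$ gives (2).

As $s$ increases, the second coordinate of the maximizer increases from $\min V_i$ to $\max V_i$. For $\kappa=1\{\min(v,\tilde v)\le t<\max(v,\tilde v)\}$, the left side of (4) is therefore $1-P(V\le t)^n-P(V>t)^n$. This gives (3). □

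Define the *pair measure* of $F$, off the diagonal, by

$$\mu_F(dx,d\tilde x)=E[\rho(A)\mid X_1=x,\,X_2=\tilde x]\,F(dx)F(d\tilde x).$$

Since $\rho(u)=\rho(1-u)$, it does not matter which side of the line is used in $A$. So $\mu_F$ does not depend on the coordinates. After a rational change of coordinates, (3) becomes

$$\mu_F\{p'x\le t<p'\tilde x\}=2\varphi(F_p(t)),\qquad p\in\mathbb Q^2\setminus\{0\}.\tag{5}$$

## 3. Generic sets

We next recover a point set from its directions, without knowing which pair produces which direction. Algebraic relations among slopes were studied by Martin (2006), and finite sets whose slopes force homothetic copies by Pilatte (2020). The argument below rests on the same relation for quadruples. We need a version for infinite sets that may have collinear points and repeated slopes.

**Proposition 3** (Rigidity)**.** *Let $C\subset\mathbb R^2$ be generic. Let $S\subset\mathbb R^2$ be infinite and not contained in the union of a line and a point. If every connecting line of $S$ is parallel to one of $C$, there is exactly one map $T(x)=\lambda x+c$, $\lambda\neq0$, with $S\subset T(C)$.*

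**Proof:** Call the two-element subsets of $C$ *edges*. For distinct $y,z\in S$, let $e(y,z)$ be the unique edge parallel to $y-z$.

*Step 1.* Let $y_1,\dots,y_4\in S$, no three of them collinear. We claim that the $e(y_i,y_j)$ are the six edges on four points of $C$, and that disjoint pairs correspond to disjoint edges.

Let $\ell_{ij}$ be the linear form $\det(\cdot,a_{ij})$, where $a_{ij}$ is the difference of the endpoints of $e(y_i,y_j)$. The polynomials of degree at most two that vanish at $y_1,\dots,y_4$ form a two-dimensional space. It contains the equations of the three pairs of opposite lines. Their quadratic parts are multiples of

$$\ell_{12}\ell_{34},\qquad\ell_{13}\ell_{24},\qquad\ell_{14}\ell_{23},$$

so these three products are linearly dependent. The determinant $\Delta$ of their coefficients is an integer polynomial of degree at most six in the endpoints of the edges. As $C$ is generic, $\Delta$ vanishes identically. Note that no edge occurs in two different products.

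Suppose the edges do not form a complete graph on four vertices. As there are at most six of them, every subgraph has a vertex of degree at most two. So the vertices can be ordered such that each has at most two earlier neighbors. Place them in the plane in this order. At each step the slopes of the new edges can be chosen freely, apart from finitely many values. We can thus make all slopes algebraically independent. Each product spans the space of quadratic forms as its slopes vary, and different products involve different slopes. Hence $\Delta\ne0$ for this placement, a contradiction.

So the graph is complete on four vertices. Suppose two disjoint edges occur in different products. Place the vertices as a trapezoid in which these two edges, and no others, are parallel. The products become $\ell\ell_1$, $\ell\ell_2$, $\ell_3\ell_4$, with five pairwise non-proportional forms. They are linearly independent because $\ell$ does not divide $\ell_3\ell_4$. This contradiction proves the claim.

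*Step 2.* We show that no three points of $S$ are collinear. Suppose a line $L$ contains three of them. Let $y,z$ be any two points of $S\setminus L$; such points exist by assumption.

Assume that three points $a,b,c\in S\cap L$ lie off the line $yz$. Step 1 applies to $\{a,b,y,z\}$ and to $\{a,c,y,z\}$. Both give the same four points of $C$, namely the endpoints of $e(a,b)=e(a,c)$ and $e(y,z)$. Then $e(b,z)=e(c,z)$, since each is the edge disjoint from $e(a,y)$. This is impossible, as the lines $bz$ and $cz$ are not parallel.

Hence $L$ contains exactly three points of $S$, and $yz$ passes through one of them. In particular, no line contains four points of $S$. Fixing $y$, we see that $S$ lies on $L$ and three lines through $y$. So $S$ is finite, a contradiction.

*Step 3.* By Steps 1 and 2, different pairs have different edges, and two edges meet if and only if the pairs do. For fixed $y$, the infinitely many edges $e(y,z)$ meet pairwise, so they have a common vertex $\pi(y)$. The map $\pi$ is injective because disjoint pairs have disjoint edges. Thus $e(y,z)=\{\pi(y),\pi(z)\}$.

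Fix distinct $y_1,y_2\in S$ and choose $T$ with $T(\pi(y_i))=y_i$. Any other $y\in S$ is determined by the directions of $yy_1$ and $yy_2$, so $T(\pi(y))=y$. Finally, any admissible $T$ satisfies $e(y,z)=\{T^{-1}y,T^{-1}z\}$. This forces $T^{-1}=\pi$ on $S$ and proves uniqueness. □

The next proof adapts the category argument of Mycielski (1964) to measures.

**Proposition 4** (Abundance)**.** *The atomless generic distributions form a residual subset of $\mathcal P$.*

**Proof:** Enumerate the polynomials of Definition 3 as $P_1,P_2,\dots$. Let $\mathcal U_k$ consist of all $F$ whose atoms have mass less than $1/k$ and for which there are finitely many disjoint closed balls of diameter less than $1/k$ such that

- their interiors have total mass greater than $1-2^{-k}$, and
- none of $P_1,\dots,P_k$ vanishes when its arguments lie in different balls.

The set $\mathcal U_k$ is open. It contains every distribution with finite generic support and masses less than $1/k$, so it is dense.

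Let $F\in\bigcap_k\mathcal U_k$, and let $K_k$ be the union of the balls at stage $k$. Then $F$ is atomless. By the Borel–Cantelli lemma it is carried by $C=\bigcup_m\bigcap_{k\ge m}K_k$. Finitely many distinct points of $C$ lie in different balls for all large $k$. Therefore $C$ is generic. □

## 4. Identification by one region

We start in the plane.

**Proposition 5** (Planar case)**.** *Let $F$ be generic on $\mathbb R^2$, and either atomless or with support $\mathbb R^2$. If $b_G=b_F$ and $G$ is not carried by the union of a line and a point, then $G\simeq F$.*

**Proof:** Let $C$ be a generic carrier of $F$. We first locate the mass of $G$ and then determine its weights.

*Step 1.* By Proposition 1, $\nu_G$ is concentrated on the directions of $C$. Hence almost every infinite independent sample $S$ from $G$ has the following properties. It is dense in the support of $G$. Its connecting lines have directions of $C$, and so do those of $S\cup\{y\}$ for $G$-almost all $y$. Fix such an $S$.

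The set $S$ is not contained in the union of a line and a point. It is also infinite. Otherwise $\nu_G$, hence $\nu_F$, would be concentrated on finitely many directions, and $F$ would have finite support. Proposition 3 gives a map $T$ for $S$. By uniqueness, it gives the same map for $S\cup\{y\}$. So $G(T(C))=1$.

Replace $G$ by its image under $T^{-1}$. Now $G$ is carried by $C$, and $b_F=\lambda b_G$ for some $\lambda>0$. We have to prove $G=F$.

*Step 2.* The measure $\nu_G$ has not changed, and directions determine pairs in $C$. So $F\otimes F$ and $G\otimes G$ have the same null sets off the diagonal. Neither distribution is a point mass, hence $F$ and $G$ have the same null sets.

By (2), the symmetric measures $|v-\tilde v|\mu_F$ and $\lambda|v-\tilde v|\mu_G$ have the same image under $\sigma$. Thus $\mu_F=\lambda\mu_G$, and (5) yields

$$\varphi(F_p(t))=\lambda\,\varphi(G_p(t)),\qquad p\in\mathbb Q^2\setminus\{0\},\ t\in\mathbb R.\tag{6}$$

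*Step 3.* We show that $\lambda=1$. If $F$ is atomless, $F_p$ and $G_p$ are continuous, and it suffices to maximize (6) over $t$.

Let $F$ have full support. As $F$ and $G$ now play symmetric roles, suppose $\lambda>1$. Let $\psi_{F,p}(x)$ be the mean value of $\varphi'$ on the possibly degenerate interval $[F_p(p'x-),F_p(p'x)]$. Then

$$\varphi(F_p(t))=\int_{\{p'x\le t\}}\psi_{F,p}\,dF,$$

and likewise for $G$. Put $f=dG/dF$. Since $x\mapsto p'x$ is injective on $C$, (6) implies

$$\psi_{F,p}=\lambda f\,\psi_{G,p}\qquad F\text{-almost everywhere}.\tag{7}$$

Take $p=(1,0)$ and a continuity point $t$ with $F_p(t),G_p(t)<1/2$. By (6), $G_p(t)<F_p(t)$, so $0<\varphi'(F_p(t))<\varphi'(G_p(t))$. By (7) there is $\varepsilon>0$ such that $\lambda f(u,v)<1-\varepsilon$ almost everywhere in a strip around $u=t$.

Now take $p=(0,1)$. As $v\to-\infty$, both $\psi_{F,p}$ and $\psi_{G,p}$ tend to $\varphi'(0)>0$. So $\lambda f(u,v)>1-\varepsilon$ almost everywhere in a lower half-plane. The strip and the half-plane meet in a set of positive $F$-measure, a contradiction.

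*Step 4.* By (6), $G_p(t)\in\{F_p(t),1-F_p(t)\}$. Suppose $F_p(t)\neq G_p(t)$, say $F_p(t)<1/2<G_p(t)$. Let $t_1>t$ be the first point with $F_p(t_1)\ge1/2$. On $[t,t_1)$ we have $F_p+G_p=1$. So $F_p$ is constant there and jumps at $t_1$. This is impossible, because $F_p$ is continuous or strictly increasing.

Hence $F_p=G_p$ for all nonzero rational $p$. The characteristic functions agree on a dense set, and $F=G$. □

Our main result follows by projection.

**Proposition 6** (Identification by widths)**.** *Let $r$ be regular and $X$ have a generic distribution $F$. Assume that*

*(a) $d\ge2$ and $F$ is atomless, or*

*(b) $d\ge3$ and $F$ has support $\mathbb R^d$.*

*Then every random vector $Y$ with finite first moment and $b_Y=b_X$ satisfies $Y\simeq X$.*

**Proof:** Let $d=2$. Then $\nu_X$ is nonzero and atomless, and so is $\nu_Y$ by Proposition 1. For a distribution on a line and a point, the direction measure is zero or has an atom. So Proposition 5 applies.

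Let $d\ge3$. We have $b_X(p)=0$ if and only if $p'X$ is constant. Hence the supports of $X$ and $Y$ have the same affine dimension. This is at least three, since any four points of a generic set are affinely independent.

Choose four affinely independent points in the support of $Y$. For all $\Pi$ in an open dense set of $2\times d$ matrices, no three of their images are collinear. Then $\Pi Y$ is not carried by a line and a point. For rational $\Pi$ in this set, (D2) and Proposition 5 give $\Pi Y\simeq\Pi X$.

Center $X$ and $Y$, and let $\chi_X,\chi_Y$ be their characteristic functions. Taking $p',q'$ as the rows of $\Pi$, we obtain

$$(\chi_Y(p),\chi_Y(q))\in\big\{(\chi_X(p),\chi_X(q)),\ (\chi_X(-p),\chi_X(-q))\big\}.$$

This holds for a dense set of $(p,q)$, hence for all. If $\chi_Y(p)\neq\chi_X(p)$ for some $p$, then $\chi_Y(q)=\chi_X(-q)$ for every $q$. Thus $Y\overset d=X$ or $Y\overset d=-X$. □

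A nontrivial translation changes the region. A reflection $x\mapsto c-x$ preserves it only if the region is centrally symmetric. If $r$ is symmetric, $X$ and $2E[X]-X$ always have the same region. In the following cases the ambiguity disappears.

**Proposition 7** (Asymmetry)**.** *Let $X$ be as in Proposition 6. Assume that $F$ is atomless and $r$ is not symmetric, or that $r''$ is strictly monotone. Then $D(X)$ is not centrally symmetric, and $X$ is identified.*

**Proof:** By (D2) it suffices to consider the first two coordinates. Suppose their region is centrally symmetric. With $g=id-r$, the function $H_X^g(p)-H_X^g(-p)$ is then linear. So $g$ and $g(1-\cdot)$ give the same measure $m_X$. By (2),

$$E[r''(A)\mid X_1,X_2]=E[r''(1-A)\mid X_1,X_2]\quad\text{a.s. on }\{X_1\neq X_2\}.\tag{8}$$

Choose $t$ with $0<P(V\le t)<1$. By (3), on the event $V_1\le t<V_2$ the variable $A$ has a density that is positive on $(0,1)$.

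If $F$ is atomless, $A$ is a function of $(X_1,X_2)$. Then (8) shows that $r$ is symmetric, contrary to assumption.

Let $r''$ be strictly monotone. Given $X_1,X_2$, the variable $A$ is symmetric about its mean $a$. So $1-A$ is distributed as $A+1-2a$, and (8) forces $a=1/2$. Then $A\ge(1-F\{X_1\}-F\{X_2\})/2$. This bound stays away from zero, because $F$ has infinite support, and we again have a contradiction. □

Together with Proposition 4 we obtain:

**Corollary 1** (Typical distributions)**.** *Let $d\ge2$ and $r$ be regular. The distributions identified up to reflection form a residual subset of $\mathcal P$. If $r$ is not symmetric, so do the identified distributions.*

Thus every WM ordering whose family contains one regular, non-symmetric function is antisymmetric on a residual set. There is also a probabilistic version.

**Corollary 2** (Dirichlet process)**.** *Let $d\ge3$ and $r$ be regular. Consider a Dirichlet process whose base measure has a positive density and a finite first moment. Almost every realization is identified up to reflection. It is identified if $r(u)=u^{1/\alpha}$ with $0<\alpha<1$, $\alpha\ne1/2$.*

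**Proof:** A realization is $\sum_iw_i\delta_{x_i}$, with positive weights and with $x_i$ drawn independently from the normalized base measure (Sethuraman, 1994). Almost surely the $x_i$ form a dense generic set and the first moment is finite. Apply Propositions 6 and 7. □

**Corollary 3** (Converse to continuity)**.** *Let $X$ be identified and $(X_n)$ be uniformly integrable. Then $D(X_n)\to D(X)$ if and only if $X_n\to X$ in distribution.*

**Proof:** One direction is (D3). For the other, $(X_n)$ is tight, and by (D3) every subsequential limit has the region $D(X)$. □

For bounded $r''$ it is enough that two coordinates are generic and determine the rest.

**Proposition 8** (Graphs)**.** *Let $r$ be regular with bounded $r''$. Let $X=(Z,w(Z))$ be integrable, where $Z$ has an atomless generic distribution on $\mathbb R^2$ and $w:\mathbb R^2\to\mathbb R^{d-2}$ is Borel. Then $b_Y=b_X$ implies $Y\simeq X$.*

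**Proof:** By Proposition 6 we may assume $Y=(Z,W)$ and $E[W]=E[w(Z)]$. Write $Z=(U,V)$. The variable $R_s=U+sV$ has a continuous distribution function $F_s$.

Let $W_0$ be integrable, and consider $\varepsilon\mapsto-\int_0^1Q_{R_s+\varepsilon W_0}\,\varphi'\,du$. Let $\omega_\varepsilon$ be uniform on $(0,1)$ and comonotone with $R_s+\varepsilon W_0$. By the Hardy–Littlewood rearrangement inequality, $-E[W_0\varphi'(\omega_\varepsilon)]$ is a subgradient of this convex function at $\varepsilon$. As $\varepsilon\to0$, $\omega_\varepsilon\to F_s(R_s)$ in probability. So the derivative at zero exists and equals $-E[W_0\varphi'(F_s(R_s))]$.

Let $\zeta(Z)$ be a coordinate of $E[W\mid Z]-w(Z)$, and put $\Theta_g(s)=-E[\zeta(Z)g'(F_s(R_s))]$. Differentiating $b_X=b_Y$ in that coordinate gives $\Theta_\varphi\equiv0$.

For $g(u)=u-u^n$, $\Theta_g(s)$ is the expectation of $\zeta$ at the maximizer of $u+sv$ among $n$ copies of $Z$. Hence (4), applied to $Z$, gives

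$$\Theta_g(s_2)-\Theta_g(s_1)=\tfrac12E\big[(\zeta(Z_1)-\zeta(Z_2))\operatorname{sgn}(V_1-V_2)\,\eta(A)\,;\ s_1<\sigma\le s_2\big]$$

with $\eta=-g''$. Both sides are integrals of $\eta$ against finite signed measures on $[0,1]$. So the identity extends to every bounded $\eta\ge0$, in particular to $\rho$.

The symmetric signed measure $(\zeta(z)-\zeta(\tilde z))\operatorname{sgn}(v-\tilde v)\,\mu_Z$ thus has zero image under $\sigma$, and therefore vanishes. By (3), $A$ is absolutely continuous, so $\rho(A)>0$ almost surely. It follows that $\zeta(Z)$ is constant, hence zero.

Now $X=E[Y\mid Z]$, so $p'X$ precedes $p'Y$ in convex order. Therefore $\int_\tau^1Q_{p'X}\,du\le\int_\tau^1Q_{p'Y}\,du$ for all $\tau$. The difference integrates against $\rho(\tau)\,d\tau$ to $b_Y(p)-b_X(p)=0$. Hence $p'X\overset d=p'Y$ for every $p$. □

**Corollary 4** (Large carriers)**.** *For $d\ge2$ there is a compact set of Hausdorff dimension $d-5/3$ on which every atomless distribution is identified up to reflection, for every regular $r$ with bounded $r''$.*

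**Proof:** Given countably many nonzero rational polynomials of maximal degree $k$, there is a compact subset of $\mathbb R^2$ of dimension $2/k$ in which none of them vanishes at distinct points (Máthé, 2017, Theorem 2.3). So there is a compact generic $C\subset\mathbb R^2$ of dimension $1/3$. This settles $d=2$.

Every uncountable compact $C$ admits a continuous $w:C\to\mathbb R^m$ whose graph has dimension $\dim C+m$ (Balka et al., 2016; the same device is used by Máthé, 2017, Section 4). Take $m=d-2$ and apply Proposition 8. □

## 5. Distributions that are not identified

Corollary 1 fails for $d=1$, where every nondegenerate distribution can be shifted and rescaled to have a prescribed nondegenerate interval as its region. In higher dimensions its exceptional set is dense, even if finitely many regions are used together.

**Proposition 9** (Dense exceptions)**.** *Let $r_1,\dots,r_k$ be any weight-generating functions. There is a dense set of distributions in $\mathcal P$, with smooth compactly supported densities, each of which shares all $k$ regions with uncountably many others.*

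**Proof:** Let $F_0$ have a smooth density supported in the centered ball of radius $R$. Let $S$ be a spherical distribution whose density is smooth, compactly supported, and positive on the closed ball of radius $R+1$. Distributions of the form $F=(1-\varepsilon)F_0+\varepsilon S$, $0<\varepsilon<1$, are dense in $\mathcal P$.

Let $v$ be smooth and odd, with support in $\{R<|t|<R+1\}$. For small $\theta$, the map $\psi_\theta(t)=t+\theta v(t)$ is an increasing diffeomorphism. Apply it to a one-dimensional marginal of $S$, and let $f_\theta$ be the resulting change in the density. Then $f_\theta$ is smooth and even, has integral zero, and vanishes for $|t|\ge R+1$. It tends to zero with all its derivatives as $\theta\to0$.

Let $k_\theta$ be the radial Schwartz function on $\mathbb R^d$ with Fourier transform $\xi\mapsto\hat f_\theta(|\xi|)$. All its one-dimensional marginals equal $f_\theta$, and $\sup|k_\theta|\to0$. A Schwartz function whose integrals vanish on all hyperplanes missing a closed ball vanishes outside that ball (Helgason, 1999, Theorem I.2.6). So $k_\theta$ is supported in the ball of radius $R+1$. Hence $F+\varepsilon k_\theta\,dx$ is a probability distribution for small $\theta$.

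Let $Y$ have this distribution and $X$ have distribution $F$. Since $\psi_\theta$ is the identity on $[-R,R]$, we have $p'Y\overset d=\psi_\theta(p'X)$ for all unit vectors $p$. The $j$-th support function therefore changes by

$$\theta\int_0^1v(Q_{p'X}(u))\,dr_j(u).$$

This does not depend on $p$, because $F_p(t)$ does not for $|t|\ge R$. Choose $v\neq0$ in the common kernel of these $k$ linear functionals. Different small $\theta$ then give different distributions with the same regions. □

Next we show that Corollary 1 needs curvature of $r$ near $1/2$. This applies to every zonoid region of level $\alpha\neq1/2$.

**Proposition 10** (Affine weights)**.** *Let a weight-generating function $r$ be affine on $J=[\frac12-a,\frac12+a]$ for some $a>0$. Then there is a nonempty open subset of $\mathcal P$ in which no distribution is identified up to reflection.*

**Proof:** Let $B$ be the open centered ball of radius $R$. Consider all $F$ such that $F\{p'x>R\}>\frac12-a$ for every unit vector $p$, and such that $B$ contains at least two points of the support. This set is open, by lower semicontinuity and compactness of the sphere. For small $R$ it contains the standard normal distribution.

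Obtain $G$ from such an $F$ by contracting the mass in $B$ towards its barycenter. The means of $F$ and $G$ agree. Further, $F_p(t)=G_p(t)$ for $|t|\ge R$, and both values lie in $J$ for $|t|<R$. As $id-r$ is affine on $J$ and $\int(F_p-G_p)\,dt=0$, the regions coincide. Different contraction factors give different $G$, whereas at most two distributions $G\simeq F$ have the region $D(F)$. □

We conclude with an example showing that Proposition 6(b) and Corollary 2 do not extend to the plane.

**Example 1.** Let $d=2$ and $r(u)=u^2$, so that

$$h_X(p)=p'E[X]+\tfrac12E|p'Z|,\qquad Z=X_1-X_2=(Z^{(1)},Z^{(2)}).$$

Let $X$ have full support and three non-collinear atoms, as a realization of the Dirichlet process does. Choose coordinates in which two of these atoms lie on a horizontal line. Put

$$a=\tfrac12E\big[|Z^{(1)}|\,;\ Z^{(2)}=0\big]>0,\qquad c=\tfrac12E|Z^{(2)}|>0.$$

Let $S,\tilde S$ be independent, each distributed as $Z^{(1)}/Z^{(2)}$ under the probability $|Z^{(2)}|\,dP/(2c)$. They are integrable and nondegenerate, and

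$$\tfrac12E|p'Z|=a|p_1|+c\,E|p_1S+p_2|.$$

Let $Y$ equal $0$ with probability $1-t$, and $L\cdot(S,1)$ with probability $t$. For independent copies $Y_1,Y_2$,

$$\tfrac12E|p'(Y_1-Y_2)|=\tfrac12t^2L\,E|S-\tilde S|\;|p_1|+t(1-t)L\,E|p_1S+p_2|.$$

The two expressions agree for

$$\frac t{1-t}=\frac{2a}{c\,E|S-\tilde S|},\qquad L=\frac c{t(1-t)}.$$

A translate of $Y$ therefore has the same region as $X$. It is carried by a line and a point, so $Y\not\simeq X$. Thus the exception in Proposition 5 does occur.
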